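\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{lemma}{\bf Lemma}[section]
\newtheorem{corollary}{\bf Corollary}[section]
\newcommand{\pf}{\noindent{\bf Proof:} }
\newcommand{\eop}{\hfill\rule{1.8mm}{1.8mm}\medbreak}
\DeclareMathOperator{\im}{Im}

\title{Identifiability of dynamical networks:\\ a proof by removing one node at a time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A network whose nodes are coupled by scalar rational transfer functions can often be identified from a few measured nodes. For noise-free networks with a known topology, a known excitation at every node and a delay in every cycle, Bazanella, Gevers, Hendrickx and Parraga proved that the edges leaving a node are generically identifiable exactly when its out-neighbors can be joined to measured nodes by vertex-disjoint paths. The proofs known to us rely on Menger's theorem or on the expansion of a determinant. We prove the same theorem, under the same assumptions, with neither tool. Removing a suitable node changes the relevant matrix by at most one column, and both directions follow from this by induction.
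\end{abstract}

\section{Introduction}\label{intro}

This paper concerns directed networks in which each edge carries an unknown scalar transfer function. The topology is known, each node receives a known excitation, there is no noise, and each cycle contains a delay. Only some of the nodes are measured. The main theorem of Bazanella, Gevers, Hendrickx and Parraga \cite[Theorem 5.4]{BGHP} says that the edges leaving a node $i$ are generically identifiable if and only if vertex-disjoint paths lead from all the out-neighbors of $i$ to measured nodes. A proof has to answer two questions.
\begin{enumerate}
\item Why do such paths give identifiability for almost all transfer functions?
\item How does one obtain the paths from identifiability?
\end{enumerate}

In \cite{BGHP} and its journal version \cite{HGB}, the first question is answered by counting walks in a special network with weights $0$ and $1$, and then appealing to analyticity. For the second, Menger's theorem provides a bottleneck when the paths are missing, and a block factorization through this bottleneck bounds the rank of a transfer matrix.

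The shortest route known to us goes through determinants. It was used by van der Woude \cite{vdW} for the generic rank of a structured system, and recent versions appear in \cite{HGA} and \cite[Section 1.4]{Weaver}. A Schur complement removes the matrix inverse. A nonzero minor is then expanded over permutations, and a nonzero term is decomposed into paths and cycles, whose end points have to be located. Conversely, the paths are shown to give a minor that is a nonzero polynomial, and hence is nonzero almost everywhere. The same rank statement is classical in matroid theory \cite{Mason,Lindstrom,IP,Ardila}, and it also follows from the formula for minors in \cite{Talaska}.

Here both questions are answered by one observation about a vector $g=\sum_b g_be_b$ and a subspace. If $g$ lies outside the subspace, then so does some $e_b$. If $e_b$ lies outside it, then so does $g$, except for at most one value of $g_b$. The first statement selects the next edge of a path, and the second gives genericity. Each node is deleted as soon as it has been used, so the paths are automatically disjoint and cycles need no separate treatment. No cuts, matchings, minors or walk expansions appear. Beyond elementary linear algebra we use only Fubini's theorem, to pass from ``all but one value'' to ``almost all''.

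Several ingredients have earlier sources. The observation above is a form of the Steinitz exchange argument; for square matrices it can also be read from a cofactor expansion. The submatrix that we work with is obtained in the square case by van Waarde, Tesi and Camlibel \cite[Lemma 7]{vW1}, using Jacobi's identity, and it underlies the duality of \cite{IP,Ardila}. In \cite{vW2} a measured node is moved to an in-neighbor without changing a rank, provided that only one in-neighbor is relevant. Advancing along given disjoint paths while keeping a set of vectors independent is the method of Jaggi et al.\ \cite{Jaggi} for coding in acyclic networks. Our contribution is the node removal induction, which gives both directions on graphs with cycles, and which we have not found in the literature.

Section~\ref{problem} fixes the model, and Section~\ref{example} runs the argument on a 5-node network. Section~\ref{basic} contains the removal lemma. The theorem is deduced from it in Section~\ref{paths}, and Section~\ref{conclusions} concludes.

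\section{Statement of the problem}\label{problem}

We are given a directed graph on $L$ nodes, without self-loops, and a set $\mathcal C$ of measured nodes. A matrix $G(q)$ of real rational functions is \emph{consistent with the graph} if $G_{kl}=0$ whenever there is no edge $(l,k)$ from $l$ to $k$. The model of \cite{BGHP} is
\begin{equation}\label{model}
w(t)=G^0(q)w(t)+r(t),\qquad y(t)=Cw(t),
\end{equation}
where $q^{-1}$ is the unit delay and $C$ consists of the rows of the identity matrix indexed by $\mathcal C$.

\medskip
\noindent{\bf Standing assumptions.}
\begin{itemize}
\item The graph is known, and $G^0$ is proper and consistent with it.
\item Every cycle contains a delay, and $T^0=(I-G^0)^{-1}$ is proper and stable.
\item The excitation $r$ is known and is rich enough for the data to determine $CT^0$.
\end{itemize}
\medskip

A candidate $G$ explains the data when
\begin{equation}\label{data}
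CT^0(I-G)=C.
\end{equation}
As in \cite{BGHP}, the edges leaving $i$ are \emph{identifiable} at $G^0$ if every solution of \eqref{data} that is consistent with the graph has the same $i$-th column as $G^0$. Requiring the candidates to satisfy the standing assumptions gives the same notion: see the Appendix.

To give ``almost all'' a precise meaning we use the parametrization of \cite{HGB}. On each edge $(l,k)$ write
\begin{equation}\label{family}
G_{kl}(q)=\kappa_{kl}\,q^{-\tau_{kl}}\,\frac{\beta_{kl}(q)}{\alpha_{kl}(q)},
\end{equation}
where $\alpha_{kl}$ and $\beta_{kl}$ are monic polynomials of equal degree. Every proper transfer function has this form. A \emph{family} is obtained by fixing the degrees and the integer delays $\tau_{kl}\ge0$, with a positive delay somewhere on each cycle. Its real parameters are the gains $\kappa_{kl}$ and the non-leading coefficients of the polynomials. A property is \emph{generic} if, in every family, it holds outside a set of parameters of Lebesgue measure zero.

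We shall show that identifiability holds either for almost all parameters or for none. Both conclusions survive restriction to the stable networks, so stability is not imposed in the proof.

\section{Motivating example}\label{example}

We add a feedback edge to Example 1 of \cite{HGB}. Node 1 has edges to nodes 2 and 3, each of which has edges to the measured nodes 4 and 5, and there is an edge $(3,1)$. By Lemma~\ref{reform} below, the edges leaving node 1 are identifiable exactly when
\[
\begin{bmatrix}
1&0&-G_{13}\\
0&-G_{42}&-G_{43}\\
0&-G_{52}&-G_{53}
\end{bmatrix}
\]
has independent columns. This is $I-G$ without the rows of the out-neighbors $\{2,3\}$ and without the measured columns. Its rows keep the labels $1,4,5$, with unit vectors $e_1,e_4,e_5$.

Suppose that the columns are independent. Column 2 is a combination of $e_4$ and $e_5$, so one of these, say $e_4$, is outside the span of the other two columns. Deleting column 2 and row 4 therefore leaves independent columns:
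\[
\begin{bmatrix}
1&-G_{13}\\
0&-G_{53}
\end{bmatrix}.
\]
This is a matrix of the same kind, for the set $\{4,3\}$ in the network without node 2. We have thus moved along the edge $(2,4)$ and discarded node 2. The same step now moves along $(3,5)$, which completes two disjoint paths.

Read backwards, each step excludes one value of one transfer function: first $G_{53}=0$, and then $G_{42}=G_{52}G_{43}/G_{53}$. Hence identifiability is generic.

\section{Basic results}\label{basic}

From now on a network is any member $G$ of a family \eqref{family}. Linear algebra is over the field $\mathbb R(q)$.

\medskip
\noindent{\bf Notations and definitions:}
\begin{itemize}
\item $N_i^+$ is the set of out-neighbors of $i$ in the graph;
\item $e_b$ is the unit vector of node $b$, and $\im M$ is the column span of a matrix $M$;
\item a \emph{path} is directed and repeats no node; a single node counts as a path;
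\item a set $A$ of nodes is \emph{linked} if there are vertex-disjoint paths, one starting at each node of $A$, that all end at measured nodes (disjointness includes the end points);
\item $H(G,A)$ is $I-G$ without the rows of the nodes in $A$ and without the columns of the measured nodes;
\item $A$ is \emph{visible} in $G$ if the columns of $H(G,A)$ are linearly independent, which includes the case of no columns.
\end{itemize}
\medskip

\begin{lemma}\label{reform}
The edges leaving $i$ are identifiable at $G^0$ if and only if $A=N_i^+$ is visible in $G^0$.
\end{lemma}
\pf Equation \eqref{data} reads $CT^0(G-G^0)=0$, which constrains each column of $G-G^0$ separately. So identifiability fails exactly when some $\delta\neq0$ vanishes outside $A$ and satisfies $CT^0\delta=0$. With $\delta=(I-G^0)x$, this says that some $x\ne0$ vanishes on $\mathcal C$ while $(I-G^0)x$ vanishes outside $A$. Such an $x$ is a linear dependence among the columns of $H(G^0,A)$. \eop

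The next lemma is the heart of the proof. Deleting a node means deleting it from the graph and from $\mathcal C$, and deleting its row and column from $G$. This turns a family into a family on the smaller graph.

\begin{lemma}[Node removal]\label{removal}
Let $a\in A$, let $G'$ be $G$ with node $a$ deleted, and put $A'=A\setminus\{a\}$ and $B=N_a^+\setminus A$.
\begin{enumerate}
\item If $a$ is measured, then $A$ is visible in $G$ if and only if $A'$ is visible in $G'$.
\item If $a$ is not measured and $A$ is visible in $G$, then $A'\cup\{b\}$ is visible in $G'$ for some $b\in B$.
\item If $a$ is not measured, $b\in B$, and $A'\cup\{b\}$ is visible in $G'$, then $A$ is visible in $G$ for all but at most one value of $G_{ba}$, the other entries being fixed.
\end{enumerate}
\end{lemma}
\pf The matrices $H(G,A)$ and $H'=H(G',A')$ both have their rows indexed by the nodes outside $A$. If $a$ is measured they are equal, which proves 1). Otherwise $H(G,A)$ is $H'$ with one more column,
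\[
g=-\sum_{b\in B}G_{ba}\,e_b .
\]
Moreover, $H(G',A'\cup\{b\})$ is $H'$ without row $b$, so its kernel consists of the $x$ for which $H'x$ is a multiple of $e_b$. Hence
\begin{align*}
A\text{ visible in }G&\iff \ker H'=0,\ \ g\notin\im H',\\
A'\cup\{b\}\text{ visible in }G'&\iff \ker H'=0,\ \ e_b\notin\im H'.
\end{align*}
If $g\notin\im H'$, then $e_b\notin\im H'$ for some $b\in B$. This proves 2). If two values of $G_{ba}$ put $g$ in $\im H'$, then subtracting gives $e_b\in\im H'$. This proves 3). \eop

We also record two routine facts. The first starts the induction, and the second supplies the measurability required by Fubini's theorem.

\begin{lemma}\label{routine}
In any family, $I-G$ is invertible for all parameters, and the parameters for which a given set $A$ is visible form an open set.
\end{lemma}
\pf see Appendix.

\section{Path-based results}\label{paths}

We treat the two questions of the introduction in turn. Both proofs are by induction on the number of nodes, in the notation of Lemma~\ref{removal}. The case $A=\emptyset$ covers the network with no nodes.

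\begin{theorem}\label{sufficient}
A linked set $A$ is generically visible.
\end{theorem}
\pf The empty set is visible because $I-G$ is invertible. Otherwise fix paths that link $A$, and pick $a\in A$.

If $a$ is measured, the other paths link $A'$ in $G'$. The induction hypothesis and part 1) of Lemma~\ref{removal} give the result.

If $a$ is not measured, its path begins with an edge $(a,b)$, and $b\notin A$ by disjointness. Dropping $a$ from this path shows that $A'\cup\{b\}$ is linked in $G'$. By induction it is visible for almost all parameters of $G'$. For each such choice, and any values of the remaining parameters other than $\kappa_{ba}$, part 3) excludes at most one value of $\kappa_{ba}$. By Fubini's theorem, $A$ is visible for almost all parameters. \eop

\begin{theorem}\label{necessary}
If $A$ is visible in some network $G$ on the given graph, then $A$ is linked.
\end{theorem}
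\pf The empty set is linked. Otherwise pick $a\in A$.

If $a$ is measured, then $A'$ is linked in $G'$, by part 1) of Lemma~\ref{removal} and induction. Add the one-node path $a$.

If $a$ is not measured, then $A'\cup\{b\}$ is linked in $G'$ for some $b\in B$, by part 2) and induction. Put the edge $(a,b)$ in front of the path that starts at $b$.

In both cases we obtain vertex-disjoint paths, because $a$ is not a node of $G'$. \eop

Together these give the main theorem of \cite{BGHP}.

\begin{theorem}\label{main}
Under the standing assumptions, the edges leaving a node $i$ are generically identifiable if and only if $N_i^+$ is linked, that is, joined to measured nodes by $|N_i^+|$ vertex-disjoint paths. If $N_i^+$ is not linked, there is no $G^0$ at which these edges are all identifiable. The whole matrix $G^0$ is generically identifiable if and only if $N_i^+$ is linked for every $i$.
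\end{theorem}
\pf Apply Lemma~\ref{reform} and Theorems~\ref{sufficient} and~\ref{necessary} to $A=N_i^+$. For the last statement, $G^0$ is identifiable exactly when each of its columns is, and a union of $L$ sets of measure zero has measure zero. \eop

The rank formula on which the earlier proofs rest \cite{vdW,HGB} has not been used. For the present model it comes out as a consequence.

\begin{corollary}
For any set $S$ of nodes, the rank of the columns of $CT^0$ indexed by $S$ is at most the largest number of vertex-disjoint paths from $S$ to $\mathcal C$, and is generically equal to it.
\end{corollary}
\pf The substitution in Lemma~\ref{reform} shows, for any $A\subseteq S$, that the columns of $CT^0$ indexed by $A$ are independent exactly when $A$ is visible. Every visible subset of $S$ is linked, and a largest linked subset is generically visible. \eop

\section{Conclusions}\label{conclusions}

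We have reproved the path condition of \cite{BGHP} under its original assumptions, for the edges leaving one node and for the whole network. Paths and linear independence agree because they obey the same recursion: a measured starting node is deleted, and an unmeasured one is deleted and replaced by an out-neighbor. Run forwards, the recursion builds the paths. Run backwards, it excludes at most one gain at each step.

The argument depends on every node being excited, since this makes \eqref{data} linear in $G$. It does not address networks in which both the excitation and the measurement are partial.

\section{Appendix}

\noindent{\bf Proof of Lemma~\ref{routine}}\\
If a rational matrix $M$ has independent columns, then so does $M(z)$ for all but finitely many real $z$: evaluate a left inverse. If it has dependent columns, then so does $M(z)$ wherever it is defined: evaluate a kernel vector whose entries are polynomials without a common root.

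The edges without delay contain no cycle, so $G(\infty)$ is nilpotent. Thus $I-G(z)$ is invertible for large $z$, and hence $I-G$ is invertible.

If $A$ is visible for some parameters, choose a real $z$ that is a root of no $\alpha_{kl}$ and at which $H(G,A)$ has independent columns. Its entries at $z$ are continuous near these parameters, so its columns remain independent nearby. \eop

\noindent{\bf Candidates that satisfy the standing assumptions}\\
This remark is not needed for the definition of identifiability used in \cite{BGHP}. It shows that a failure of identifiability is always witnessed by a proper and stable network. The rescaling follows \cite[Lemma 5]{vW1}.

Let $G^0$ satisfy the standing assumptions, and let $\delta\ne0$ be as in the proof of Lemma~\ref{reform}. After multiplication by a nonzero rational function, the entries of $\delta$ are polynomials in $q^{-1}$ without constant term. For real $\varepsilon\neq0$, the matrix $G=G^0+\varepsilon\delta e_i^{\top}$ is proper, is consistent with the graph, solves \eqref{data}, and differs from $G^0$ in column $i$. Every cycle keeps a delay, since $G(\infty)=G^0(\infty)$. Direct multiplication gives
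\[
(I-G)^{-1}=T^0+\frac{\varepsilon\,T^0\delta\,e_i^{\top}T^0}{1-\varepsilon h},
\qquad h=e_i^{\top}T^0\delta .
\]
The function $h$ is proper and stable, hence bounded on $|z|\ge1$. For small $\varepsilon$ the right-hand side is therefore proper and stable, and every nonzero entry of $G^0$ remains nonzero in $G$. \eop

\begin{thebibliography}{99}

\bibitem{BGHP} A.~S. Bazanella, M.~Gevers, J.~M. Hendrickx and A.~Parraga, ``Identifiability of dynamical networks: which nodes need be measured?'' arXiv:1709.04398, 2017.

\bibitem{HGB} J.~M. Hendrickx, M.~Gevers and A.~S. Bazanella, ``Identifiability of dynamical networks with partial node measurements,'' \emph{IEEE Trans. Automatic Control}, vol.~64, 2019; arXiv:1803.05885.

\bibitem{vdW} J.~W. van der Woude, ``A graph-theoretic characterization for the rank of the transfer matrix of a structured system,'' \emph{Math. Control Signals Systems}, vol.~4, pp.~33--40, 1991.

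\bibitem{HGA} A.~Hansson, J.~V. Galv\~ao da Mata and M.~S. Andersen, ``Informativity and identifiability for identification of networks of dynamical systems,'' arXiv:2602.20107, 2026.

\bibitem{Weaver} N.~Weaver, ``Linear and matrix generalizations of some combinatorial min-max theorems,'' arXiv:2605.30048, 2026.

\bibitem{Mason} J.~H. Mason, ``On a class of matroids arising from paths in graphs,'' \emph{Proc. London Math. Soc.} (3), vol.~25, pp.~55--74, 1972.

\bibitem{Lindstrom} B.~Lindstr\"om, ``On the vector representations of induced matroids,'' \emph{Bull. London Math. Soc.}, vol.~5, pp.~85--90, 1973.

\bibitem{IP} A.~W. Ingleton and M.~J. Piff, ``Gammoids and transversal matroids,'' \emph{J. Combin. Theory Ser. B}, vol.~15, pp.~51--68, 1973.

\bibitem{Ardila} F.~Ardila, ``Transversal and cotransversal matroids via their representations,'' \emph{Electron. J. Combin.}, vol.~14, \#N6, 2007.

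\bibitem{Talaska} K.~Talaska, ``Determinants of weighted path matrices,'' arXiv:1202.3128, 2012.

\bibitem{vW1} H.~J. van Waarde, P.~Tesi and M.~K. Camlibel, ``Topological conditions for identifiability of dynamical networks with partial node measurements,'' arXiv:1804.10799, 2018.

\bibitem{vW2} H.~J. van Waarde, P.~Tesi and M.~K. Camlibel, ``Necessary and sufficient topological conditions for identifiability of dynamical networks,'' arXiv:1807.09141, 2018.

\bibitem{Jaggi} S.~Jaggi, P.~Sanders, P.~A. Chou, M.~Effros, S.~Egner, K.~Jain and L.~Tolhuizen, ``Polynomial time algorithms for multicast network code construction,'' \emph{IEEE Trans. Information Theory}, vol.~51, 2005.

\end{thebibliography}

\end{document}
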